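# Partial Observability Rules Out Nearly Horizon-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Yang proved that a time-invariant Markov decision process of fixed size and bounded total reward can be learned from a number of episodes independent of the horizon $H$. We show that when the state is hidden, even $\mathrm{polylog}(H)$ episodes are not enough. For every $\alpha<1/2$ there are time-invariant partially observable MDPs of a fixed size, known except for the bias of one coin, in which finding a $1/4$-optimal policy takes $\exp((\log H)^\alpha)$ episodes. The difficulty comes from exploration: if every hidden state has initial probability bounded away from zero, then $\mathrm{polylog}(H)$ episodes suffice to evaluate all policies, with no observability or mixing assumption. The lower bound uses an environment that audits the agent's claims about a secret without revealing the secret. The upper bound uses a covering theorem for sets of models that are hard to tell apart.

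## 1 Introduction

Jiang and Agarwal [JA18] asked whether a long horizon makes reinforcement learning (RL) statistically harder when the total reward of an episode is at most one. They conjectured that the number of episodes must grow polynomially with the horizon $H$. For Markov decision processes (MDPs) with time-invariant dynamics this is false. Wang et al. [WDYK20] showed that $\mathrm{polylog}(H)$ episodes suffice, and Li, Wang and Yang [LWY21] removed the dependence on $H$ altogether. The latter work also treats a generative model, where exploration is free, and finds the same horizon-dependence there.

These results assume that the agent sees the state. In a partially observable MDP (POMDP) of fixed size, the usual reason to expect a polylogarithmic bound still applies: there are $O(1)$ unknown parameters, and $O(\log H)$ bits of each determine the value of every policy. The familiar exponential lower bounds for POMDPs do not contradict this, because their instances have a number of parameters that grows with $H$. This leaves the following question.

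> *Can every time-invariant POMDP of fixed size be learned from $\mathrm{polylog}(H)$ episodes?*

We show that the answer is no, and that it becomes yes when episodes may start in any hidden state.

### 1.1 Our Results

The *size* of a POMDP is the largest of its numbers of states, actions and observations.

**Theorem 1.1** (Informal version of Theorem 5.2). *For every $\alpha<1/2$ there is a constant $S_\alpha$ such that, for all large $H$, learning a $1/4$-optimal policy in time-invariant POMDPs of size $S_\alpha$ with total reward in $\{0,1\}$ requires $\exp((\log H)^\alpha)$ episodes. This holds even if the only unknown is the bias of one coin.*

The bound exceeds every power of $\log H$. Thus a long horizon is itself a source of statistical difficulty under partial observability, even when the whole model has an $O(\log H)$-bit description.

Our second result concerns *exploring starts*, meaning that every hidden state has initial probability at least $\mu_{\min}>0$. The agent neither chooses nor sees the initial state.

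**Theorem 1.2** (Informal version of Theorem 6.6). *With exploring starts, $(\log H+1/\epsilon)^{C}\log(2/\delta)$ episodes suffice to estimate the values of all history-dependent policies to within $\epsilon$, with probability $1-\delta$. The exponent $C$ depends only on the size and on $\mu_{\min}$.*

Even here the dependence on $H$ cannot be removed, since $\Omega(\log H/\log\log H)$ episodes are needed (Proposition 6.7). For fixed size and accuracy, the number of episodes is therefore as follows.

| | Help with exploration | No help |
|---|---|---|
| MDP [LWY21] | $O(1)$, with a generative model | $O(1)$ |
| POMDP (this paper) | $(\log H)^{\Theta(1)}$, with exploring starts | at least $\exp((\log H)^{\alpha})$ |

We do not show that the exponent $1/2$ is optimal. The algorithm behind Theorem 1.2 is not computationally efficient, and we have not optimized $S_\alpha$ or $C$.

### 1.2 Related Work

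**Horizon-dependence.** For tabular MDPs, Zhang, Ji and Du [ZJD22] obtained a horizon-independent bound that is polynomial in the size, and Li and Yang [LY23] treated more general rewards and games. Zhou et al. [ZZFD26] matched the contextual bandit regret asymptotically, up to logarithms not involving $H$. Chen [Che26] showed that some growing factor is unavoidable. Bounds polylogarithmic in $H$ are also known for linear mixture MDPs [ZG22] and linear MDPs [ZLCD24]. The state is observed in all of these works.

**Learning POMDPs.** The exponential lower bounds of [KAL16, JKKL20] use a new layer of states or a new kernel at every step. Upper bounds polynomial in $H$ are known when observations are informative about the state [JKKL20, LCSJ22], or when states are revealed after each episode [LADZ23]. We know of no earlier super-polylogarithmic lower bound for time-invariant POMDPs of fixed size.

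**Sources of the techniques.** Comparing unary counters through rare events is due to Freivalds [Fre81]. It was developed for space-bounded interactive proofs by Condon and Lipton [CL89] and Dwork and Stockmeyer [DS92], and brought to POMDP planning in [MHC99]. Proving that two distributions differ by recovering a hidden coin is the idea of the graph non-isomorphism protocol [GMW91].

Like [LWY21], our upper bound compares the probabilities of whole trajectories multiplicatively. Its induction is in the spirit of work on the coin problem for bounded-width branching programs [BV10, Ste13] and of the decomposition–separation theorem for inhomogeneous Markov chains [Son08].

## 2 Preliminaries

**POMDPs.** A POMDP $M=(\mathcal S,\mathcal A,\mathcal O,P,\mu)$ starts in $s_0\sim\mu$. At step $t$ the agent chooses $a_t$, the pair $(o_t,s_{t+1})$ is drawn from $P(\cdot\mid s_t,a_t)$, and the agent sees only $o_t$. Storing the last observation in the state gives the usual form with a separate emission kernel.

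The *transcript* is the sequence of actions and observations, and a policy may depend on the whole transcript so far. An episode has $H$ steps. Rewards are a known nonnegative function of the observation and sum to at most one almost surely. In our lower bounds, the only reward is $1$ for an observation **win**, after which the process is absorbed.

We write $\mathbb P^\pi_M$ for the law of the transcript under a policy $\pi$. The distance $\Delta_h(M,M')$ is the largest total variation (TV) distance, over all policies, between the laws of the $h$-step transcripts.

**Counter POMDPs.** A *counter POMDP* has, in addition, $k$ counters with values in $\{0,\dots,m\}$, initially zero. The kernel may depend on which counters equal $0$ and which equal $m$. After observation $o$, the counters change by a known vector $u(o)\in\{-1,0,1\}^k$ that keeps them in range. The agent therefore always knows their values. The counters do not count toward the size.

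We will also let the agent *tamper*, which means overwriting all the counters with values of its choice before a step.

**A testing bound.** Both of our lower bounds use the following standard argument.

**Lemma 2.1.** *Let $\{M_\theta\}$ be a finite family of POMDPs with optimal values at least $3/4$, and let $M_0$ never output* **win**. *Suppose that for every policy $\pi$, the average over $\theta$ of $\mathrm{TV}(\mathbb P^\pi_{M_\theta},\mathbb P^\pi_{M_0})$ is at most $\kappa$. Then any algorithm that returns a $1/4$-optimal policy with probability $2/3$ on every $M_\theta$ needs at least $1/(3\kappa)-1$ episodes.*

*Proof.* Run the algorithm for $K$ episodes and its output policy for one more. Couple this run with the run on $M_0$, one episode at a time. The probability that they differ is at most $\sum_{t\le K+1}\mathbb E_{M_0}\mathrm{TV}(\mathbb P^{\pi_t}_{M_\theta},\mathbb P^{\pi_t}_{M_0})$, which averages to at most $(K+1)\kappa$. The last episode is won with probability at least $1/3$ under each $M_\theta$, and never under $M_0$. ∎

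## 3 Technical Overview

**Proving a digit.** The secret is a string $\theta\in\{0,1\}^n$, stored in a coin of bias $\bar\theta=\sum_i\theta_iR^{-i}$. A finite automaton cannot read the fine digits of this bias. However, if the agent spells out a number $y$, the automaton can emit a random sign whose mean is proportional to $\sigma(\bar\theta-y)$, where $\sigma=\pm1$ is hidden.

To prove the claim $\theta_j=b$, the agent repeatedly spells out $\theta_1,\dots,\theta_{j-1}$, and the environment appends $1-b$. If the claim is true, the mean has order $R^{-j}$ and the agent can recover $\sigma$. If it is false, the mean is $R$ times smaller, and time runs out first. A wrong guess of $\sigma$ silently destroys the chance of reward.

**Audits.** An agent that spells out wrong digits could pass a false claim, and could also measure $\bar\theta$. So every digit it supplies may, by a public coin toss, become the next claim to be proved. A test of digit $j$ uses the secret coin only with probability $pz^j$, where $z$ is small, and otherwise shows a decoy. A lie during that test concerns some digit $i<j$, whose test uses the secret coin far more often. Lying is thus much more likely to be punished than to reveal anything.

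This leaves the agent with essentially one guess of $\theta$ per episode. Each of the $n$ levels costs a factor $2^{\tilde O(n)}$ in time, so $2^n$ episodes are needed at horizon $2^{\tilde O(n^2)}$.

**Counters.** The protocol has to count to $n$. We let the agent restate the counters at each step, and the environment remembers them in the *probabilities* that certain hidden flags are on. Such a memory cannot stop an occasional misstatement, so we design the protocol to tolerate a large budget of them.

**Exploring starts.** The construction hides its work in states that the agent can rarely occupy. With exploring starts, a set of models with similar transcript laws cannot contain many models that are distinguishable from a single hidden state. We prove that any set with this property has a cover of size $\mathrm{polylog}(H)$. The cover remains valid at twice the horizon, so the learner can proceed by doubling.

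## 4 A Lock with Counters

In this section we prove the lower bound for counter POMDPs, allowing a bounded amount of tampering. Section 4.1 gives the construction and Section 4.2 analyzes it.

### 4.1 The Construction

Fix an integer $d\ge2$. Let $m$ be large, $n=(m+1)^d-1$ and $N=2^n$. Let $B$ be an integer with $1\le B\le e^{n^3/10}$. Constants in $O(\cdot)$ may depend on $d$. Set
$$R=n^4,\quad Z=n^3,\quad q=\frac1{8nZR^{2n}},\quad z=\frac q{N^2},\quad p=\frac1{BN^2},\quad Y=\frac6{qpz^n},\quad w=\frac1{N^2Y}.$$

For $\theta\in\{0,1\}^n$ put $\bar\theta=\sum_i\theta_iR^{-i}$. The environment $L_\theta$ keeps a hidden bit saying whether the agent is *alive*, which is true at the start. Play proceeds in *rounds*. Each round is a bid or a test, and the first is a bid. Both kinds use the following step.

**Read$(i)$.** The agent supplies a bit $y_i$. In the same step, with probability $q$, an *audit* is announced. The round then ends at once, and the next round is Test$(i,y_i)$.

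**Bid.** Perform Read$(1)$, …, Read$(n)$. If no audit occurs, the bid is *completed*, and an agent that is alive wins with probability $w$. If there is no win, the next round is a bid.

**Test$(j,b)$.** We call $j$ the *level* of the test. The test is *false* if $b\ne\theta_j$.

1. *Preparation.* If the agent is alive, switch on a hidden *arming flag* with probability $p$. Then, $j$ times, keep it on with probability $z$. Draw hidden uniform $\sigma\in\{\pm1\}$ and $\tau\in\{-1,0,1\}$.
2. *Trials.* Repeat the following until $Z$ ticks have occurred. Perform Read$(1)$, …, Read$(j-1)$ and set $y_j=1-b$. Show a random sign with mean
$$\tfrac\sigma2\Big(\bar\theta-\sum_{i\le j}y_iR^{-i}\Big)\ \text{ if the flag is on},\qquad \tfrac\tau2R^{-j}\ \text{ if it is off}.$$
Then announce a tick with probability $R^{-2j}$.
3. *Verdict.* The agent guesses $\sigma$. If the flag is on and the guess is wrong, the agent dies and is not told. The next round is a bid.

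The null environment $L_0$ is the same program with $p=w=0$. Its transcript law does not depend on $\theta$.

**Implementation.** The program is a counter POMDP whose size and number of counters depend only on $d$. It needs a constant number of loop variables in $\{0,\dots,n\}$, three of which count the ticks. Each is stored as $d$ digits in base $m+1$.

The signs are produced by a hidden token, which is *searching* at the start of each trial. On each $y_i$, a searching token keeps searching with probability $1/R$, stops with value $y_i$ with probability $1/R$, and otherwise stops with value $0$. Let $V$ be its final value, with $V=0$ if it is still searching. Then $\mathbb EV=\sum_{i\le j}y_iR^{-i}$, and the token is still searching with probability $R^{-j}$.

Draw $U\sim\mathrm{Bernoulli}(\bar\theta)$. If the flag is on, show a sign with mean $\sigma(U-V)/2$. If it is off, use mean $\tau/2$ when the token is still searching and mean $0$ otherwise. A tick is the conjunction of $j$ public coins of bias $R^{-2}$. The coin $U$ is the only place where $\theta$ enters.

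Apart from a win, hidden variables never affect the control flow. Every loop is driven by a variable that moves monotonically, so rounds terminate almost surely from any counter values. A test begins by copying the current index $i$ into $j$, reading $0$ as $1$, and every round begins by clearing the other variables. Hence a round without tampering follows the description above, whatever happened earlier.

**Lemma 4.1.** *In $L_\theta$, a policy that never tampers wins with probability at least $0.9$ within $BE$ steps, where $E=\exp(O(n^2\log n))$ does not depend on $B$.*

*Proof.* The agent always supplies $y_i=\theta_i$, so no test is false. At a verdict it answers $2b-1$ times the majority sign.

Except with probability $e^{-Z/6}$, the $Z$ ticks take at least $ZR^{2j}/2$ trials. When the flag is on, the mean sign has the sign of $\sigma(2b-1)$ and magnitude at least $R^{-j}/4$. By Hoeffding's inequality, each test kills the agent with probability at most $2pe^{-Z/64}$.

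Consider the first $\lceil20/w\rceil$ bids. Each is followed by at most $n$ tests, since levels decrease along a chain of audits. As $p/w=\exp(O(n^2\log n))$, the probability of dying in these tests is $o(1)$. Each bid is completed with probability at least $1/2$, so the agent wins with probability at least $1-e^{-10}-o(1)$.

A round takes $\exp(O(n\log n))$ steps in expectation, and $1/w=B\exp(O(n^2\log n))$. Markov's inequality gives the time bound. ∎

### 4.2 The Lock Hides Its Secret

Fix $\theta$ and a deterministic policy that tampers at most $B$ times. Until Lemma 4.4 we suppress wins, so play continues as if the winning coin had failed.

A *lie at $i$* is a bit $y_i\neq\theta_i$ supplied by the agent. A *deviation* is a lie or a tampering. Given the past, let $P_0$ be the law of the next round's transcript under $L_0$. Bids, and tests begun after the agent has died, have exactly this law. The next lemma describes the remaining rounds.

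**Lemma 4.2.** *Consider a test of level $j$ begun alive. Let $\lambda_0$ be the $P_0$-probability that its first deviation is a tampering, and $\lambda_i$ the $P_0$-probability that it is a lie at $i$. There is an event, called* exposure, *which requires the arming flag to have been switched on and has the following properties.*

1. *The law of the transcript, restricted to non-exposure, lies between $(1-p)P_0$ and $(1+8p)P_0$.*
2. *Exposure has probability at most $9p\lambda_0+9pz^j\sum_{i=1}^{j-1}\lambda_i+2pe^{-Z/4}$.*
3. *If the test is false, then exposure or death occurs with probability at least $pz^j/3$.*

*Proof.* Draw the $j+1$ preparation coins in advance. Suppose that they all succeed and that there has been no deviation. The mean sign is then within $R^{-j-1}$ of the decoy mean for a *matching* value of $\tau$. This value is $\sigma(2b-1)$ for a true test and $0$ for a false one.

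Let $\Lambda$ be the likelihood ratio of the signs so far against the matching decoy. The increments of $\ln\Lambda$ are $O(R^{-j-1})$ and have conditional mean $O(R^{-2j-2})$. Put $T=2ZR^{2j}$, so that $TR^{-2j-2}=2n^{-5}$. By Azuma's maximal inequality, $\Lambda$ exceeds $e$ within $T$ trials with probability $e^{-\Omega(n^5)}$. More than $T$ trials occur with probability at most $e^{-Z/4}$.

Declare exposure if either of these events happens before any deviation while the flag is on, or if the flag is on at the first deviation.

If the first coin fails, the transcript has law $P_0$ and there is no exposure. If the flag goes off before any deviation, the signs again come from the decoy. If the flag stays on, a deviation-free partial transcript with $\Lambda\le e$ has at most $3e\le9$ times its $P_0$-probability, because the matching $\tau$ has probability $1/3$. This proves part 1.

The same comparison bounds the probability of a first deviation after the preparation, when the flag is on with probability $pz^j$. A first deviation during the preparation must be a tampering, and it is independent of the flag, which is on with probability at most $p$. This proves part 2.

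For part 3, condition on all the preparation coins succeeding. Up to the first deviation and within $T$ trials, Pinsker's inequality lets us replace the signs by fair ones at a cost of $O(n^{-5/2})$. The transcript is then independent of $\sigma$. Since $qnT\le1/4$, the public coins lead to a verdict within $T$ trials with probability at least $3/4-o(1)$. On that event, the agent either deviates or makes a guess that is wrong with probability $1/2$. So exposure or death has conditional probability at least $3/8-o(1)\ge1/3$. ∎

We now charge exposures to deaths. Let play last $J=B^2$ rounds. For the analysis only, append one more round in which the agent does not deviate. Let $X$ be the expected number of exposed rounds, and let $F_i$ be the expected number of false tests of level $i$ begun alive.

**Lemma 4.3.** *We have $X=O(N^{-2})$ and $\sum_ipz^iF_i\le6$.*

*Proof.* The agent dies at most once, so part 3 of Lemma 4.2 gives
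$$\sum_ipz^iF_i\le3(1+X).\tag{1}$$

In a test begun alive, the first preparation coin fails with probability at least $1/2$. The transcript then has law $P_0$ and the agent survives. If its first deviation is a lie at $i$, then with probability $q$ the next round is a false test of level $i$. Summing over tests begun alive,
$$\mathbb E\sum\lambda_i\le 2F_i/q\quad(i\ge1),\qquad \mathbb E\sum\lambda_0\le2B.$$

Now sum part 2 of Lemma 4.2, using $z^j\le z\cdot z^i$ for $i<j$, and apply (1):
$$X\le18pB+\frac{18z}q\sum_ipz^iF_i+2(J+1)pe^{-Z/4}\le\frac{19+54(1+X)}{N^2}.$$
Since $X$ is finite, $X=O(N^{-2})$. The second claim follows from (1). ∎

**Lemma 4.4.** *For every policy that takes at most $B^2$ steps and tampers at most $B$ times,*
$$\frac1N\sum_\theta\mathrm{TV}(\mathbb P^\pi_{L_\theta},\mathbb P^\pi_{L_0})\le\frac8N.$$

*Proof.* By convexity we may take the policy to be deterministic. Extend it, without tampering, to play $J$ complete rounds.

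First suppress wins. Form a substitute transcript that equals the true one until the first exposed round, and is drawn afresh from $L_0$ starting with that round. The two differ with probability at most $X$.

Exposure has probability at most $p$ in each round. By part 1 of Lemma 4.2, the conditional law of each substitute round therefore lies between $(1-p)P_0$ and $(1+9p)P_0$. Its KL divergence from $P_0$ is at most $81p^2$. The chain rule and Pinsker's inequality show that the true transcript is within $X+9p\sqrt J=O(N^{-2})$ of the null law.

It remains to bound the probability of a win. Every bid whose first deviation is a lie leads to a false test with probability at least $q$. So the expected number of bids that begin alive and contain a deviation is at most $B+\sum_iF_i/q\le2Y$, by Lemma 4.3.

Consider the first $\lceil4NY\rceil$ completed bids. Let $\hat\theta$ be the string spelled out, without tampering, in a strict majority of them, if there is one. This is a function of the transcript. A win occurs during these bids with probability at most $5NYw=5/N$. A later win with $\hat\theta\ne\theta$ requires at least $2NY$ deviating bids made while alive, which has probability at most $1/N$. Therefore
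$$\mathrm{TV}(\mathbb P^\pi_{L_\theta},\mathbb P^\pi_{L_0})\le\frac6N+\mathbb P^\pi_{L_0}(\hat\theta=\theta)+O(N^{-2}).$$
Averaging over $\theta$ completes the proof. ∎

## 5 Lower Bound in the RL Setting

We first replace the counters by finitely many hidden flags, and then prove the main theorem.

### 5.1 Removing the Counters

**Lemma 5.1.** *Let $L$ be a counter POMDP with $k$ counters of range $m\ge1$. Let $x\in(0,1)$, let $n,T$ be positive integers, and put $B=\lceil nx^{-m}\rceil$. For every $H\ge(400kmT2^n)^{4(k+1)m}$ there is a POMDP $M$, whose size depends only on $k$ and the size of $L$, with the following properties.*

1. *If a policy wins $L$ with probability $\nu$ within $T$ steps and never tampers, then some policy wins $M$ within $H$ steps with probability at least $\nu-2kTx^{m+1}-0.02$.*
2. *The $H$-step transcript of any policy in $M$ can be simulated, to within $4\cdot2^{-n}$ in TV, by interacting with $L$ for at most $B^2$ steps and tampering at most $B$ times. The simulator does not depend on the kernel of $L$.*

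*Proof.* Define $v$ by $H=v^{-(k+1)m+1/4}$, and put $f=v^{(k+1)m-1/2}$. Then $Hf=v^{-1/4}\ge400kmT2^n$.

*Blocks.* The actions of $M$ are the letters $\mathtt a_i,\mathtt b_i$ for $i\le k$, together with the actions of $L$. A *block* is a string of letters followed by one action of $L$. Write $a_i,b_i$ for its letter counts and $\ell=\sum_i(a_i+b_i)$. The block is *legal* if $a_i+b_i=m$ for all $i$, and it then *names* the counter values $(a_1,\dots,a_k)$.

*Flags.* Hidden flags are switched on at the start of each block. Each survives every relevant letter independently with probability $x$ or $v$. At the end of the block they are independent, and on with the following probabilities:
$$\alpha_i,\alpha_i':\ x^{a_i},\qquad\beta_i,\beta_i':\ x^{b_i},\qquad\gamma_i:\ v^{a_i+b_i},\qquad\phi:\ v^{\ell}.$$
There are also *memory flags* $\hat\alpha_i,\hat\beta_i$, which persist between blocks. They *store* the vector $c$ if they are independently on with probabilities $x^{c_i+1}$ and $x^{m-c_i+1}$. Initially they store $0$.

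*Transitions.* At the end of a block, nothing happens unless $\phi$ is on. If $\phi$ and some $\gamma_i$ are on, $M$ *halts* in a visible absorbing state. If $\phi$ is on and no $\gamma_i$ is, the block *fires* with probability $v^{m-1/2}$.

On firing, $M$ halts if for some $i$ both $\hat\alpha_i,\beta_i$ are on or both $\hat\beta_i,\alpha_i$ are on. Otherwise it takes one step of $L$ and shows the resulting observation $o$. For this step, counter $i$ is read as $0$ if $a_i=0$, as $m$ if $a_i>b_i=0$, and as interior otherwise. Then $\hat\alpha_i$ is replaced by $\alpha_i'$, kept on with probability $x^{1+u_i(o)}$. Likewise $\hat\beta_i$ is replaced by $\beta'_i$, kept on with probability $x^{1-u_i(o)}$. All other steps show a blank.

*Legal blocks.* After a legal block naming $c'$ fires, the memory stores $c'+u(o)$. The memory is not consulted until the next firing, so it is independent of everything seen in between. Suppose that $c$ is stored and a legal block naming $c'$ fires. The two checks for counter $i$ cause a halt with probabilities $x^{m+1+c_i-c_i'}$ and $x^{m+1-c_i+c_i'}$. The halting probability therefore lies in $[x^{m+1},2kx^{m+1}]$ if $c'=c$, and is at least $x^m$ if $c'\ne c$.

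For part 1, the agent repeats the legal block naming the current counters until it fires. Each repetition fires with probability at least $f/2$. By Markov's inequality, $T$ firings take more than $H$ steps with probability at most $2(km+1)T/(Hf)\le0.01$. The flags $\gamma_i$ cause a halt with total probability at most $Hk\sqrt v f\le0.01$. The memory checks contribute at most $2kTx^{m+1}$.

*Illegal blocks.* A block with some $a_i+b_i<m$ halts $M$ with probability at least $v^{\ell+m-1}$ and fires with probability at most $v^{\ell+m-1/2}$. Since $M$ halts at most once, such a block ever fires with probability at most $\sqrt v$. Every other illegal block has $\ell>km$, and one of these fires with probability at most $Hvf=v^{3/4}$. Both bounds are at most $2^{-n}$.

For part 2, the simulator draws all the flags itself. When a legal block fires without a halt, it takes a step of $L$, first tampering if the named values differ from the stored ones. It gives up if an illegal block fires or one of its budgets is exceeded. More than $B$ tamperings occur with probability at most $(1-x^m)^B\le e^{-n}$. More than $B^2$ steps occur with probability at most $(1-x^{m+1})^{B^2}\le e^{-n}$. ∎

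### 5.2 Proof of the Lower Bound

**Theorem 5.2.** *For every $\alpha<1/2$ there is a constant $S_\alpha$ with the following property. For all sufficiently large $H$, there is a family of POMDPs of size at most $S_\alpha$, with total reward in $\{0,1\}$, that differ only in the bias of one coin. Any algorithm that returns a $1/4$-optimal policy with probability at least $2/3$ on every member needs at least $\exp((\log H)^\alpha)$ episodes.*

*Proof.* Choose $d\ge2$ with $\alpha<1/(2+2/d)$, and let $k$ be the number of counters in the lock. For large $m$, take $E$ from Lemma 4.1 to be an integer and set
$$x=\frac1{100knE},\qquad B=\lceil nx^{-m}\rceil,\qquad T=BE.$$
Then $\log B=O(mn^2\log n)=O(n^{5/2}\log n)$, so $B$ is in the permitted range.

Lemma 5.1 applies whenever $\log H\ge Cn^{2+2/d}\log n$, for a constant $C=C(d)$. Take the largest such $m$. Let $M_\theta$ and $M_0$ be the POMDPs obtained from $L_\theta$ and $L_0$. Their sizes depend only on $d$.

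Since $2kTx^{m+1}\le0.04$, each $M_\theta$ has optimal value at least $0.84$. By Lemma 4.4 and part 2 of Lemma 5.1, for every policy the average TV distance from $M_0$ is at most $16/2^n$. Lemma 2.1 gives a lower bound of $2^n/48-1$ episodes. Finally, $n=(\log H)^{1/(2+2/d)-o(1)}$. ∎

## 6 Algorithm with Exploring Starts

Sections 6.1 and 6.2 prove the covering theorem. Section 6.3 gives the algorithm and a logarithmic lower bound.

In this section $S=|\mathcal S|$, and $\theta$ denotes a kernel, viewed as a point of $\mathbb R^k$ with $k=S^2|\mathcal A||\mathcal O|$. Let $\Delta_h^+(\theta,\theta')$ be the largest TV distance, over initial states and policies, between the joint laws of the $h$-step transcript and the final hidden state.

A set $\Theta$ of kernels is *$(m,h)$-confusable* if the following configuration does not exist: an initial state, a policy, kernels $\theta_1,\dots,\theta_m\in\Theta$, and disjoint sets of $h$-step transcripts $D_1,\dots,D_m$, with each $D_l$ having probability at least $1/2$ under $\theta_l$.

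Fix a finite $(m,h)$-confusable set $\Theta$ whose entries are all at least $1/G$, where $G\ge h$. Let $\ell\ge\ln G$ be a sufficiently large integer and put $\rho=\ell^{-10}$. Implied constants depend only on the size and on $m$. A quantity is *negligible* if it is $e^{-\Omega(\ell^2)}$. A function of $\theta$ is *tame* on a set if it is negligibly close, on that set, to a polynomial of degree $\ell^{O(1)}$.

We use two closure properties. A sum of $G^{O(1)}$ tame functions is tame. Also, if $Y$ is a random tame function with $|Y|\le1/10$, then $\ln\mathbb Ee^Y$ is tame, by Taylor expansion of $\exp$ and $\ln$ to order $\ell^2$. These operations will be nested only $O(1)$ times.

### 6.1 Polynomials and Windows

**Lemma 6.1.** *Let $\Theta'\subset\mathbb R^k$ be finite, $D\ge1$ and $\epsilon\in(0,1)$. Put $n_D=(D+1)^k$, and write $\|\cdot\|$ for the maximum on $\Theta'$. There are a* mesh *of at most $n_D$ points of $\Theta'$ and a partition of $\Theta'$ into $(2D/\epsilon)^{O(1)}$ parts with the following property. Every polynomial $f$ of degree at most $D$ satisfies $\|f\|\le n_D\max_{\rm mesh}|f|$, and varies by at most $\epsilon\|f\|$ on each part.*

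*Proof.* Take a basis for the restrictions of these polynomials to $\Theta'$, and choose points $\theta_a$ that maximize the absolute value of its evaluation determinant. By Cramer's rule, $f=\sum_af(\theta_a)\varphi_a$ on $\Theta'$, where the polynomials $\varphi_a$ satisfy $\|\varphi_a\|\le1$. These points form the mesh.

Partition $\Theta'$ according to the values $\lfloor n_D\varphi_a/\epsilon\rfloor$. A part is determined by the signs of $O(n_D^2/\epsilon)$ polynomials of degree at most $D$. Any $s$ such polynomials in $k$ variables have $O(sD)^k$ sign patterns [War68, PR93]. ∎

Fix a deterministic policy and a reference kernel $\theta'$, and run them from the uniform initial distribution. For a time interval $I=[a,b]$, let $A_I^\theta$ be the product of the matrices $(P_\theta(o_t,j\mid i,a_t))_{i,j}$ over $a\le t<b$. Define
$$X_I(j,i)=\ln\frac{A^\theta_I(i,j)}{A_I^{\theta'}(i,j)},\qquad Q_I(j,i)=\mathbb P_{\theta'}(s_a=i\mid s_b=j,\ \text{transcript up to }b).$$
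We regard $X_I(j,i)$ as a function of $\theta$. It vanishes at $\theta'$.

Given the transcript, the hidden states read backward form a Markov chain with kernels $Q_I$. Both $Q_I$ and the entrywise product $Q_Ie^{X_I}$ multiply under concatenation of intervals. Every entry of $Q_I$ is at least $G^{-2}$, because posterior state probabilities are at least $1/G$ and the rows of $A_I^{\theta'}$ agree to within a factor $G$.

Call $I$ *good* for a set of kernels if every $X_I(j,i)$ is tame and bounded by $\rho$ on that set. Put $\zeta_{S+1}=1/2$ and $\zeta_r=(\zeta_{r+1}/S)^2/16$. Call $I$ an *$r$-window* if there are a partition $Y^1,\dots,Y^r$ of $\mathcal S$ and states $j^1,\dots,j^r$ with $Q_I(j^c,Y^c)\ge1-\zeta_r$ for all $c$. There are no $(S+1)$-windows, and every interval is a $1$-window.

We prove the following statement by downward induction on $r$.

> $(\ast_r)$ The set $\Theta$ has a partition into $\ell^{O(1)}$ parts with this property. For each part, each reference $\theta'$ in it and each policy, all single steps are good, and except with negligible probability all $r$-windows are good.

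For $r=S+1$, round the logarithm of each entry down to a multiple of $\rho$ and group the kernels that agree.

Now assume $(\ast_{r+1})$. Fix a part $\Theta_1$, a reference $\theta'\in\Theta_1$ and a policy. Write $\gamma=\zeta_{r+1}/S$ and $\zeta=\zeta_r$. The *overlap* of two probability vectors is the sum of their entrywise minimum. If $I$ is not an $(r+1)$-window, then among any $r+1$ rows of $Q_I$, some two have overlap at least $\gamma$. Otherwise, assigning each column to a row where it is largest would exhibit a window.

**Blocks.** Fix a time $a$ and a partition $Y^1,\dots,Y^r$. Let $t_0=a$. Let $t_{u+1}$ be the first $t>t_u$ for which $[t_u,t]$ is not a good $(r+1)$-window, or $h$ if there is none. On each *block* $[t_u,t_{u+1}]$, and on each initial part of one, the functions $X$ are tame and bounded by $2\rho$.

Put $p_u^c(j)=Q_{[a,t_u]}(j,Y^c)$. Call the index $u$ *regular* if the first $u$ blocks are nonempty, none of them is an $(r+1)$-window, and $\max_jp_u^c(j)\ge1-\zeta$ for every $c$. Regular indices form an initial segment, and regularity of $u$ is determined by the transcript up to $t_u$.

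**Cores.** For regular $u$, let $j_u^c$ maximize $p_u^c$. The *core* $C_u^c$ is the set $\{p_u^c\ge1-\gamma/4\}$, and the *inner core* is $\{p_u^c\ge1-\gamma/8\}$. Observed at regular indices, the backward chain has three properties.

- **(C1)** From the inner core of $c$, it stays in the cores $C^c$ with probability at least $1/2$.
- **(C2)** From any state, it enters an inner core in one block with probability at least $\gamma/2$.
- **(C3)** The one-block rows of two states in the same core have overlap at least $\gamma$.

Property (C1) is the maximal inequality for the martingale $1-p^c$. For the others, note that when $c\ne c'$, the rows of $j$ and $j'$ have overlap at most $(1-p_u^c(j))+(1-p_u^{c'}(j'))$.

Among $j,j_u^1,\dots,j_u^r$, the pair with overlap $\gamma$ must therefore contain $j$. The row of $j_u^c$ puts at most $8\zeta/\gamma=\gamma/2$ outside the inner core, which gives (C2). For (C3), apply the same reasoning to two states of $C_u^c$ together with the states $j_u^{c'}$ for $c'\ne c$.

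Fix $c$. For regular $v<u$, let $T^\theta_{v,u}(j,i)$ be the total $Qe^X$-weight of the backward paths from $j\in C_u^c$ to $i\in C_v^c$ that stay in the cores $C^c$. Put $Z_{v,u}=\ln(T^\theta_{v,u}/T^{\theta'}_{v,u})$. The next lemma shows that these log-likelihood ratios are almost additive.

**Lemma 6.2.** *Every $Z_{v,u}(j,i)$ is tame on $\Theta_1$. Let $F_0=0$ and $F_u=Z_{0,u}(j_u^c,j_0^c)$. Then on $\Theta_1$,*
$$|Z_{v,u}(j,i)-(F_u-F_v)|\le\ell^{-7},\qquad|F_u-F_{u-1}|\le\ell^{-7}.$$

*Proof.* Put $n=\ell^2$. If $u-v\le n+1$, then $Z_{v,u}$ is tame and $O(n\rho)$ by the closure properties.

Consider a $2\times2$ minor of $T^\theta_{x,x+n}$. Pairs of paths that meet cancel, by exchanging their continuations after the first meeting. By (C3), two independent paths in a core meet within one block with probability at least $\gamma^2/S$. The minor is thus at most $e^{4n\rho}(1-\gamma^2/S)^n$ in absolute value, which is negligible.

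Every entry is $\Omega(G^{-4})$, since a path can jump into the inner core, stay in the cores by (C1), and then jump to its target. So $T^\theta_{x,x+n}$ has rank one up to negligible relative error. For all $v\le x$ and $u\ge x+n$, it follows that $Z_{v,u}(j,i)$ is a function of $(u,j)$ plus a function of $(v,i)$, up to negligible error.

In particular, for $x=u-1-n\ge v$, up to negligible error,
$$Z_{v,u}(j,i)-Z_{v,u-1}(j',i)=Z_{x,u}(j,j_x^c)-Z_{x,u-1}(j',j_x^c).$$
The right side is tame and $O(n\rho)$. This bounds the increments of $F$, and telescoping proves tameness.

It also shows that $Z_{v,u}(j,i)$ varies by $O(n\rho)$ with $j$, and the symmetric argument handles $i$. Finally, for $v>0$, the quantity $e^{F_u}$ is an average over $i$ of $\exp(Z_{v,u}(j_u^c,i)+Z_{0,v}(i,j_0^c))$. This gives additivity to within $O(n\rho)\le\ell^{-7}$. ∎

### 6.2 The Covering Theorem

Choose constants $\lambda\ge2$ and $\kappa>0$ with $me^{5-\lambda}\le1/4$ and $5^m\kappa e^{\lambda+3}\le1/4$. Let $D=\ell^{O(1)}$ bound the degrees of all tame functions in this inductive step. These degrees do not depend on the refinements made next. Put $W=2n_D\ell^2(\lambda+1)$.

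Refine $\Theta_1$ by applying Lemma 6.1 recursively $m+1$ times, with $\epsilon=\rho/(2W+2)$. This produces $\ell^{O(1)}$ parts and depends on neither the policy nor $\theta'$. Let $\Theta_1\supset\dots\supset\Theta_{m+2}$ be the successive parts containing $\theta'$, and write $\|\cdot\|_l$ for the maximum on $\Theta_l$. If $f$ is tame on $\Theta_l$ and $f(\theta')=0$, then
$$\|f\|_l\le W+1\quad\Longrightarrow\quad\|f\|_{l+1}\le\rho.\tag{2}$$

The next lemma is the only place where confusability is used. If $F$ grew large on $\Theta_m$, we could find $m$ kernels that separate from $\theta'$ one after another.

**Lemma 6.3.** *Except with negligible probability, $\|F_u\|_m\le W$ for all regular $u$.*

*Proof.* A *history* at index $u$ consists of the transcript up to $t_u$ and the hidden states at $t_0,\dots,t_u$. We use the same letter for a history and its index. A history is *inside* if its index is regular and all these states lie in the cores $C^c$. Probabilities refer to $\theta'$ unless stated otherwise.

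Given the transcript up to a regular index, the history is inside with probability at least $1/(2G)$, by (C1). It therefore suffices to show that an inside history with $\|F_u\|_m\ge W$ occurs with probability at most $\xi=n_D(1-\kappa)^{\ell^2}$. Suppose not.

*Step 1: a selection rule.* Take a history $v$ and a family of inside continuations of $v$ that is closed under truncation. Call its members admissible. Suppose that, with conditional probability greater than $\xi$, some admissible $u$ has $\|F_u-F_v\|_l\ge W$.

We claim that there are a kernel $\theta\in\Theta_l$ and an admissible history $v'$ such that, given $v'$, the following has probability at least $1-\kappa$:

> the process stays inside until the first index $T$ with $|F_T(\theta)-F_{v'}(\theta)|\ge\lambda$, and $\|F_x-F_v\|_l\le W+1$ for $v\le x\le T$.

To see this, stop when the norm first reaches $W$. At that moment some mesh point $\theta$ of $\Theta_l$ has $|F_u(\theta)-F_v(\theta)|\ge\ell^2(\lambda+1)$. So $F(\theta)$ has made $\ell^2$ successive moves of size $\lambda$. If the claim failed, each move would have conditional probability below $1-\kappa$. A union bound over the mesh would then give probability at most $\xi$.

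*Step 2: nested selections.* Apply the rule with $l=m$, starting from a suitable history at index $0$. We obtain a kernel $\theta_m$, a history $v_m$, an index $T_m$ and an event $E_m$.

Suppose that $\theta_l,v_l,T_l,E_l$ have been chosen, and that $\mathcal E_l=E_l\cap\dots\cap E_m$ fails with probability at most $\kappa_l=5^{m-l}\kappa$ given $v_l$. Call an inside continuation of $v_l$ admissible if the conditional failure probability of $\mathcal E_l$ has not yet exceeded $4\kappa_l$.

By the maximal inequality, $T_l$ is reached admissibly with probability at least $1/2$. By (2), we then have $\|F_{T_l}-F_{v_l}\|_{l-1}\ge W$. So the rule gives $\theta_{l-1},v_{l-1},T_{l-1},E_{l-1}$. Given $v_{l-1}$, the event $\mathcal E_{l-1}$ fails with probability at most $4\kappa_l+\kappa\le\kappa_{l-1}$.

Continue down to $l=1$, and put $f_l(u)=F_u(\theta_l)-F_{v_l}(\theta_l)$. On $\mathcal E_1$, implication (2) gives $|f_l(u)|\le1$ for $l\ge2$ and $v_l\le u\le T_{l-1}$. In particular, $v_1<T_1<\dots<T_m$, and $|f_l(v_1)|\le1$ for every $l$.

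*Step 3: telling the kernels apart.* Start from the hidden state of $v_1$ and use the continuation of the policy. Let $\mathbb P_l$ and $\mathbb P'$ be the resulting laws under $\theta_l$ and $\theta'$. Let $D_l$ be the set of transcripts for which $T_1<\dots<T_l$ exist, $f_{l'}(T_{l'})<0$ for all $l'<l$, and $f_l(T_l)>0$. These sets are disjoint.

Consider an event that fixes the transcript and the hidden state at index $u$ and requires the history to be inside. By Lemma 6.2, its $\mathbb P_l$-probability is between $e^{f_l(u)-2}$ and $e^{f_l(u)+2}$ times its $\mathbb P'$-probability. One further block changes this ratio by a factor of at most $e$.

Call a history *on track* if it is inside and its transcript is consistent with some outcome in $\mathcal E_1$. For $D_l$ to fail, one of three things must happen.

- The process goes off track no later than $T_l$. This has $\mathbb P'$-probability at most $\kappa_1$, and hence $\mathbb P_l$-probability at most $e^{\lambda+3}\kappa_1$.
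- It reaches $T_l$ on track with $f_l\le-\lambda$. This has $\mathbb P_l$-probability at most $e^{2-\lambda}$.
- It reaches $T_{l'}$ on track with $f_{l'}\ge\lambda$, for some $l'<l$. At that index $|f_l|\le1$, so comparing $\mathbb P_l$ with $\mathbb P_{l'}$ bounds the probability by $e^{5-\lambda}$ for each $l'$.

The total is at most $1/2$. Thus $\mathbb P_l(D_l)\ge1/2$ for all $l$, which contradicts confusability. ∎

**Lemma 6.4.** *The refined partition satisfies $(\ast_r)$.*

*Proof.* Take a union bound in Lemma 6.3 over $a$, the partition $Y$ and $c$. Except with negligible probability, its conclusion holds for all of them, and all $(r+1)$-windows are good. By (2) and Lemma 6.2, every $Z_{v,u}$ is then at most $2\ell^{-7}$ in absolute value on $\Theta_{m+1}$.

Let $I=[a,b]$ be an $r$-window with partition $Y$. It consists of the blocks up to some regular index, followed by an initial part of the next block. Cut a backward path through $I$ into pieces as follows. The final partial block is the first piece. From an inner core, take the maximal run within that core as one piece, and the block that leaves it as another. From any other state, take a single block.

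By (C1) and (C2), the number of pieces exceeds $n$ with probability $O(e^{-\Omega(n)})$. Conditioning on the endpoint $s_a=i$ multiplies this bound by at most $G^2$.

Now condition also on the cut indices and the states at those indices. The expected likelihood ratio is then $e^{Y'}$, where $Y'$ has one term $Z$ or $X$ for each piece. Hence $e^{X_I(j,i)}=\mathbb Ee^{Y'}$. Paths with more than $\ell^2$ pieces contribute negligibly, and for all others $Y'$ is tame and $O(\ell^{-5})$. So $X_I(j,i)$ is tame and bounded by $1$ on $\Theta_{m+1}$. By (2), $I$ is good for $\Theta_{m+2}$. ∎

**Theorem 6.5.** *The set $\Theta$ has a partition into $\ell^{O(1)}$ parts of $\Delta_h^+$-diameter at most $2\ell^{-10}$.*

*Proof.* Apply $(\ast_1)$ to the interval $[0,h]$. Fix $\theta,\theta'$ in one part, an initial state and a policy. Outside an event of negligible $\theta'$-probability, the likelihood ratio of the transcript and final state lies in $[e^{-\rho},e^\rho]$. The TV distance is therefore at most $2\rho$. ∎

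### 6.3 Learning by Doubling the Horizon

Let $\eta=\min(\epsilon,\mu_{\min}/8)$. Let $\mathcal V$ be the set of models whose probabilities are positive multiples of $1/G$ and whose initial probabilities are at least $\mu_{\min}/2$. For a suitable $G=O(H/\eta)$ with $G\ge2H$, some $M^\circ\in\mathcal V$ is within $\eta/20$ of the true model in $\Delta_{2H}$.

**Algorithm 1.** For each power of two $h\le H$, in increasing order:

1. Partition $\mathcal V$ into as few parts as possible of $\Delta_{2h}$-diameter at most $\eta/20$. Choose one representative from each part.
2. For each pair of representatives, take a policy and an event attaining their $\Delta_{2h}$-distance. Run the policy enough times to estimate the probability of the event to within $\eta/20$.
3. Delete from $\mathcal V$ every model that disagrees with some estimate by more than $\eta/10$.

Return any remaining model $\hat M$.

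**Theorem 6.6.** *Suppose that $\mu(s)\ge\mu_{\min}$ for every state $s$. With probability at least $1-\delta$, Algorithm 1 returns a model with $\Delta_H(\hat M,M)\le\epsilon$. It uses at most $(2\log H+2/\epsilon)^C\log(2/\delta)$ episodes, where $C$ depends only on the size and on $\mu_{\min}$.*

*Proof.* If all estimates are accurate, $M^\circ$ is never deleted. Any two survivors of stage $h$ agree to within $\eta/5$ on the event chosen for their representatives. The representatives are thus within $3\eta/10$ of each other, and the survivors within $2\eta/5$, in $\Delta_{2h}$. At the last stage $2h\ge H$, which proves the accuracy claim.

It remains to count the parts. For $h=1$, rounding the parameters gives $(1/\eta)^{O(1)}$ parts.

For $h>1$, the set $\mathcal V$ has $\Delta_h$-diameter at most $\eta$. If a set of transcripts has probability $1/2$ from some state of one model in $\mathcal V$, then it has probability at least $\mu_{\min}/4-\eta\ge\mu_{\min}/8$ under every model in $\mathcal V$. The kernels in $\mathcal V$ are therefore $(\lceil9/\mu_{\min}\rceil,h)$-confusable.

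Apply Theorem 6.5 with $\ell=\Theta(\ln G+1/\eta)$. Coupling the two halves of an episode gives
$$\Delta_{2h}\big((\mu,\theta),(\mu',\theta')\big)\le\mathrm{TV}(\mu,\mu')+2\Delta_h^+(\theta,\theta').$$
After also rounding the initial distributions, we obtain a partition with $\ell^{O(1)}$ parts. There are $O(\log H)$ stages. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log(\ell/\delta))$ episodes suffice for each estimate. ∎

The value of any policy is within $\epsilon$ of the expectation, in $\hat M$, of its total reward truncated at one. Maximizing this quantity gives a $2\epsilon$-optimal policy.

We finish by showing that some growth with $H$ remains necessary.

**Proposition 6.7.** *For some fixed size and fixed $\mu_{\min}>0$, learning a $1/4$-optimal policy with probability $2/3$ requires $\Omega(\log H/\log\log H)$ episodes.*

*Proof.* Define $x$ by $H=(m+1)x^{-2m-3/4}$, where $m$ is the largest integer for which $x\le m^{-8}$. Then $m=\Theta(\log H/\log\log H)$.

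The secret is $c\in\{0,\dots,m\}$. As in Lemma 5.1, the agent plays blocks with letter counts $a,b$. Independent flags $\phi,\alpha,\beta$ are on at the end of a block with probabilities $x^{a+b},x^a,x^b$.

Suppose that $\phi$ is on and the agent is alive. It dies silently with probability $x^{c+1}$ if $\beta$ is on, and independently with probability $x^{m-c+1}$ if $\alpha$ is on. If it survives, it wins with probability $x^{m+1/2}$. Only wins are observed. The initial distribution puts mass $0.9$ on being alive with all flags on, and spreads the rest uniformly.

Repeating the block with $(a,b)=(c,m-c)$ wins with probability at least $0.9-o(1)$.

A deterministic policy is a fixed sequence of blocks. Discard the first, which wins with probability at most $\sqrt x$. A block with $a<c$ or $b<m-c$ is at least $x^{-1/2}$ times more likely to kill than to win, so such blocks contribute at most $\sqrt x$ in total. Blocks with $a+b>m$ contribute at most $Hx^{2m+3/2}=(m+1)x^{3/4}$.

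Let $c^*$ be the first value, if any, for which the block $(c^*,m-c^*)$ has been played $\lceil x^{-2m-1/4}\rceil$ times. For $c\ne c^*$, the correct blocks played before that moment contribute at most $2x^{1/4}$. The agent survives to that moment with probability at most $\exp(-x^{-1/4})$.

The winning probability averaged over $c$ is therefore $O(1/m)$. Apply Lemma 2.1 with the environment that shows only blanks. ∎
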